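# Sharp Sparsity Limits for Slope Inference in High-Dimensional Threshold Regression under Coordinatewise Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many nonzero coefficients a threshold regression can have while one slope still admits an honest confidence interval of length $n^{-1/2}$. We assume that, given the threshold variable, each covariate has $q>4$ bounded moments and the second-moment matrix is well conditioned. The errors have four bounded conditional moments. The relevant row of the precision matrix has a bounded number of nonzero entries for splits within $O(s_0\log p/n)$ of the true threshold. The sparsity $s_0$ and the dimension $p$ grow polynomially, with $s_0\le n^{1-2/q-\gamma}$ and $p\ge s_0^{2+\gamma}$ for some $\gamma>0$. For threshold effects bounded away from zero, the minimax rate for the threshold is $s_0^{q/(q-2)}/n$, and the minimax length for a slope is of order

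$$\frac1{\sqrt n}+\frac{s_0\log p}{n}\sqrt{\frac{s_0^{q/(q-2)}}{n}}.$$

The second term is absent when the threshold is known. With twelve moments, root-$n$ inference is therefore possible if and only if $s_0=O((n/\log p)^{5/8})$, whereas Yan (2023) requires $s_0=o(n^{1/4})$. Below the boundary, a new desparsified Lasso is asymptotically normal with the known-threshold variance.

JEL classification: C12, C13, C24, C55.

## 1 Introduction

In a threshold regression of fixed dimension, an identified threshold can be treated as known when making inference on the slopes. Chan (1993) and Hansen (2000) show that its estimation error does not enter their limit distribution. This paper finds the point at which that principle stops holding in high dimensions.

We observe independent copies $(Y_i,X_i,Q_i)$ of a random vector obeying

$$Y_i=X_i'\beta_0+X_i'\delta_0\mathbf 1\{Q_i<\tau_0\}+U_i,\qquad i=1,\dots,n. \tag{1.1}$$

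Here $X_i\in\mathbb R^p$ may depend on the scalar $Q_i$, and $\alpha_0=(\beta_0',\delta_0')'$ has at most $s_0$ nonzero entries.

Lee et al. (2016) estimate (1.1) by the Lasso and locate $\tau_0$ at the rate $s_0\log p/n$. Lee et al. (2018) and Kaul et al. (2019) re-estimate the threshold with the slopes held fixed. Rinaldo et al. (2021), Xu et al. (2024) and Cho et al. (2024) study change points in time, with covariates whose second moments do not vary along the sample.

Yan (2023) desparsifies the threshold Lasso, following Zhang and Zhang (2014) and van de Geer et al. (2014). Two features of that paper motivate this one. First, it bounds only finitely many moments of each covariate, twelve for inference. Second, it measures the sparsity of the precision matrix only for splits within $O(s_0\log p/n)$ of $\tau_0$. Its intervals require $s_0^2\log p=o(\sqrt n)$. The extension by Li and Yan (2024) removes the pretest for a threshold effect, and its assumptions imply $s_0=o(\sqrt n)$.

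The linear model suggests that much more is possible. With an unrestricted design covariance, the minimax length is $n^{-1/2}+s_0\log p/n$ (Cai and Guo, 2017). A sparse precision matrix removes the second term: for suitable Gaussian designs, Javanmard and Montanari (2018) reach $s_0=o(n/\log^2p)$. In a threshold model, however, the precision matrix depends on where the sample is split, and we do not know which split makes it sparse.

We make two contributions, both under Assumptions 1–3 below. These impose coordinatewise conditional moments, well-conditioned second moments, a row of bounded sparsity near $\tau_0$, and polynomial growth of $s_0$ and $p$.

The first contribution is a lower bound. With $q$ moments and the neighborhood used by Yan (2023), no honest interval has length $O(n^{-1/2})$ once

$$s_0\gg(n/\log p)^{(2q-4)/(3q-4)}.$$

This holds however large the threshold effect is. It holds although $\tau_0$ can be estimated at a polynomial rate, and although root-$n$ intervals exist when $\tau_0$ is known. To our knowledge, this is the first lower bound in which a consistently estimable threshold worsens the rate for a slope.

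The second contribution is an estimator that attains the bound. It uses the responses to find a window containing $\tau_0$, and then uses the covariates to decide where in that window to split the sample.

Several ingredients have precedents. Hiding a sparse correlation and a sparse coefficient on the same random support is the device of Ren et al. (2015) and Cai and Guo (2017). Designs with rare spikes were used by Lecué and Mendelson (2017) to study sparse recovery. Our estimator uses cross-fitting (Chernozhukov et al., 2018), medians of means (see Bubeck et al., 2013), and pairwise tests in the spirit of Devroye and Lugosi (2001).

Section 2 sets up the problem. Section 3 states the minimax rates. Section 4 constructs the estimator and gives its limit distribution. Section 5 concludes, and the Appendix contains the proofs.

## 2 The Model

### Notation

Write $a^{(l)}$ for the $l$-th entry of a vector and $\mathcal M(a)$ for its number of nonzero entries. For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry. Put $\lambda=\sqrt{\log p/n}$. The threshold lies in a fixed interval $\mathbb T=[t_0,t_1]$ with $0<t_0<t_1<1$.

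Let $\mathbf X_i(\tau)=(X_i',X_i'\mathbf 1\{Q_i<\tau\})'$ and $\Theta(\tau)=E[\mathbf X_i(\tau)\mathbf X_i(\tau)']^{-1}$. As $Q_i$ will be uniform on $(0,1)$, define

$$\mathbf G(t)=E[X_iX_i'\mid Q_i=t],\qquad \mathbf M(\tau)=\int_0^\tau\mathbf G(t)\,dt,\qquad \mathbf N(\tau)=\int_\tau^1\mathbf G(t)\,dt.$$

Constants $c,C$, and those implicit in $\asymp$, depend only on the fixed constants of the assumptions, the confidence level and the tuning constants. Statements are for all sufficiently large $n$. The symbols $O_p$, $o_p$ and "wpa1" (with probability approaching one) are uniform over the class considered.

### 2.1 Honest Confidence Intervals

Fix $j\in\{1,\dots,2p\}$. The slopes of the two regimes are $b_+=\beta_0$ and $b_-=\beta_0+\delta_0$. Thus

$$\alpha_0^{(j)}=a_+'b_++a_-'b_-,$$

where $(a_+,a_-)=(e_j,0)$ if $j\le p$, and $(a_+,a_-)=(-e_{j-p},e_{j-p})$ otherwise.

Let $\theta_+(\tau)=\mathbf N(\tau)^{-1}a_+$ and $\theta_-(\tau)=\mathbf M(\tau)^{-1}a_-$. By block inversion, row $j$ of $\Theta(\tau)$ is $(\theta_+(\tau)',\ \theta_-(\tau)'-\theta_+(\tau)')$. When $\tau_0$ is known, the desparsified Lasso has influence function

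$$\psi_i=\big[X_i'\theta_+(\tau_0)\mathbf 1\{Q_i\ge\tau_0\}+X_i'\theta_-(\tau_0)\mathbf 1\{Q_i<\tau_0\}\big]U_i,\qquad \sigma_j^2=E\psi_i^2. \tag{2.1}$$

Fix $\varepsilon\in(0,1/2)$. For a parameter $\vartheta$ and a class $\mathcal P$, define

$$\mathcal L(\vartheta,\mathcal P)=\inf\Big\{x:\ \text{some estimator satisfies }\sup_{P\in\mathcal P}P\{|\widehat\vartheta-\vartheta|>x\}\le\varepsilon\Big\}. \tag{2.2}$$

This is the smallest half-length of an honest interval of fixed length. All our lower bounds also hold for the worst-case expected length of honest intervals of random length.

## 3 Minimax Rates

Fix $q\in(4,\infty]$, an integer $\bar s\ge4$, a number $\gamma>0$, and a constant $K$ that is large enough in terms of $q$.

**Assumption 1.**

*(i) $Q_i$ is uniform on $(0,1)$, $\tau_0\in\mathbb T$ and $\mathcal M(\alpha_0)\le s_0$.*

*(ii) $E[U_i\mid X_i,Q_i]=0$, $E[U_i^2\mid X_i,Q_i]\ge1/K$ and $E[U_i^4\mid X_i,Q_i]\le K$.*

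*(iii) The eigenvalues of $\mathbf G(t)$ lie in $[1/K,K]$ for every $t$.*

*(iv) For every $l$, $E[|X_i^{(l)}|^q\mid Q_i]\le K^q$. For $q=\infty$, this is replaced by $E[\exp\{(X_i^{(l)}/K)^2\}\mid Q_i]\le2$.*

Part (iv) restricts each covariate separately. Part (iii) identifies the threshold in the population. To see this, let $\tau>\tau_0$. Any candidate fit with threshold $\tau$ uses one slope on both $\{Q_i<\tau_0\}$ and $\{\tau_0\le Q_i<\tau\}$. The case $\tau<\tau_0$ is symmetric, so

$$E\{\mathbf X_i(\tau)'\alpha-\mathbf X_i(\tau_0)'\alpha_0\}^2\ge c\|\delta_0\|_2^2\,|\tau-\tau_0|\qquad\text{for all }\alpha\in\mathbb R^{2p},\ \tau\in\mathbb T. \tag{3.1}$$

**Assumption 2.** *Row $j$ of $\Theta(\tau)$ has at most $\bar s$ nonzero entries whenever $\tau\in\mathbb T$ and $|\tau-\tau_0|\le\eta$.*

The choice $\eta=0$ is the usual nodewise sparsity condition, applied to the true design. Yan (2023) uses $\eta\asymp s_0\log p/n$.

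**Assumption 3.** *$n^\gamma\le s_0\le n^{1-2/q-\gamma}$ and $s_0^{2+\gamma}\le p\le n^{1/\gamma}$.*

Let $\mathcal P(\Delta,\eta)$ be the class of models that satisfy Assumptions 1 and 2 and have $\|\delta_0\|_2\ge\Delta$. Both $\Delta$ and $\eta$ may depend on $n$. Define

$$m=\begin{cases}s_0^{q/(q-2)},&q<\infty,\\ s_0\log s_0,&q=\infty,\end{cases}\qquad\qquad w_n=\frac{m+\Delta^{-2}}{n}. \tag{3.2}$$

Assumption 3 gives $\log s_0\asymp\log p\asymp\log n$, $m\ge cs_0\log p$ and $m/n\to0$. Below, $c_0>0$ is a sufficiently small constant and $C_0$ is a sufficiently large one.

### 3.1 Case I: weak threshold

We begin with classes that include very small threshold effects.

**Theorem 1.** *Let Assumption 3 hold, with $0\le\Delta\le c_0\sqrt{s_0}\lambda$ and $0\le\eta\le c_0$. Then*

$$\mathcal L\big(\alpha_0^{(j)},\mathcal P(\Delta,\eta)\big)\asymp\frac1{\sqrt n}+\frac{s_0\log p}{n}.$$

*The lower bound holds even if $X_i$ is Gaussian given $Q_i$.*

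This is the rate of Cai and Guo (2017) for an unrestricted covariance. On these classes, sparsity of the precision row on a small fixed neighborhood of $\tau_0$ brings no improvement.

### 3.2 Case II: identified threshold

The next theorem is the main result.

**Theorem 2.** *Let Assumption 3 hold, let $\Delta\ge C_0\sqrt{s_0}\lambda$, and write $\mathcal P=\mathcal P(\Delta,\eta)$.*

*(i) For every $\eta\ge0$, $\mathcal L(\tau_0,\mathcal P)\asymp w_n$.*

*(ii) If $0\le\eta\le c_0m/n$, then*

$$\mathcal L\big(\alpha_0^{(j)},\mathcal P\big)\asymp\frac1{\sqrt n}+\frac{s_0\log p}{n}\sqrt{\frac mn}. \tag{3.3}$$

*(iii) If $\eta\ge C_0w_n$, or if $\tau_0$ is known, then $\mathcal L(\alpha_0^{(j)},\mathcal P)\asymp n^{-1/2}$.*

*All lower bounds hold even if $\mathbf G$ is continuous and $U_i\sim N(0,1)$ is independent of $(X_i,Q_i)$.*

For finite $q$, every $\eta=O(s_0\log p/n)$ falls under (ii). Root-$n$ inference is then possible exactly when $s_0=O((n/\log p)^{(2q-4)/(3q-4)})$. With twelve moments the exponent is $5/8$, while a known threshold permits every exponent below $5/6$.

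For sub-Gaussian coordinates, (3.3) is of order $n^{-1/2}+(s_0\log p/n)^{3/2}$, so the boundary in (ii) is $s_0\asymp n^{2/3}/\log p$. For fixed $\Delta$, part (i) then shows that the threshold rate $s_0\log p/n$ is minimax on this class.

The lower bound in (ii) combines two effects. First, coordinatewise moments allow a sum of about $s_0$ uncorrelated covariates to vanish except with probability $1/m$. A jump in that direction is invisible on a window of width $w\asymp m/n$. Second, the window holds about $nw$ observations, so it can hide correlations of size $\lambda/\sqrt w$ with about $s_0$ unknown covariates. These correlations can make the precision row exactly sparse at one end of the window and nonsparse at the other. With hidden coefficients of size $\lambda$, they move the target by

$$w\cdot s_0\cdot\frac{\lambda}{\sqrt w}\cdot\lambda=s_0\lambda^2\sqrt w.$$

Our assumptions differ from those of Yan (2023) in two ways. We impose moments and eigenvalues conditionally on $Q_i$, and we omit the envelope conditions and the high-level Assumptions 3–5 of that paper. For $q=12$, our least favorable laws nevertheless satisfy its moment and envelope conditions, as noted in the Appendix.

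Theorem 2 does not contradict that paper's theorems, which assume a sample version of (3.1). Part (i) shows that for finite $q$ its threshold rate cannot be obtained from moments and population identification alone.

## 4 The Desparsified Lasso

We now construct the estimator. It may use $s_0$, $\Delta$ and the constants of the class. Choose $r\in(4,q)$ with $2/r\le2/q+\gamma/2$, and put $\rho=(\log p/n)^{1/2-1/r}$. Then $\lambda\le\rho$, and

$$\sqrt{s_0}\,n^{1/r-1/2}\le n^{-\gamma/4}. \tag{4.1}$$

Let $A$ be a sufficiently large constant. Divide the sample into four equal folds $I_1,\dots,I_4$, taking $n$ to be a multiple of four. On any fold, let MoM denote the median of the means of $\lceil40\log(np)\rceil$ disjoint blocks of equal, maximal size. It is applied entrywise to vectors and matrices.

### 4.1 Preliminary Estimators

The $n_1$ observations of $I_1$ with $Q_i\ge t_1$ all have slope $b_+$. On these observations, compute a minimizer of

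$$\frac1{n_1}\sum_i(Y_i-X_i'b)^2+A\lambda\|\mathbf Db\|_1,\qquad \mathbf D=\operatorname{diag}(d_l),\quad d_l=1\vee\Big(\frac1{n_1}\sum_i|X_i^{(l)}|^r\Big)^{1/r}. \tag{4.2}$$

Let $\widehat b_+$ retain its $s_0$ entries of largest absolute value. Define $\widehat b_-$ in the same way from the observations with $Q_i<t_0$. Weighting by $r$-th moments makes an envelope condition unnecessary.

**Lemma 1.** *Under Assumptions 1 and 3, wpa1, $\|\widehat b_\pm-b_\pm\|_2\le C\sqrt{s_0}\lambda$ and $\|\widehat b_\pm-b_\pm\|_1\le Cs_0\lambda$.*

Put $\widehat\delta=\widehat b_--\widehat b_+$ and $V_i=X_i'\widehat\delta/\|\widehat\delta\|_2$, with $0/0=0$. Let $\bar V_i=V_i\mathbf 1\{V_i^2\le Am\}$, and choose

$$\widehat\tau\in\operatorname*{argmax}_{\tau\in\mathbb T}\sum_{i\in I_2}\bar V_i\Big\{Y_i-\tfrac12X_i'(\widehat b_++\widehat b_-)\Big\}\mathbf 1\{Q_i<\tau\}. \tag{4.3}$$

**Lemma 2.** *Under Assumptions 1 and 3, if $\|\delta_0\|_2\ge\Delta\ge C_0\sqrt{s_0}\lambda$, then $P\{|\widehat\tau-\tau_0|>xw_n\}\le C/x+o(1)$, uniformly in $x>0$.*

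### 4.2 Constructing the Approximate Inverse

We describe the construction for the regime $Q_i\ge\tau_0$. Let $\mathbb T_n$ consist of $n+1$ equally spaced points from $t_0$ to $t_1$. For $t\in\mathbb T_n$, let $\widehat{\mathbf N}(t)$ be the MoM of $X_iX_i'\mathbf 1\{Q_i\ge t\}$ on $I_1$. Choose

$$\widehat\theta_t\in\operatorname{argmin}\Big\{\|\widehat{\mathbf N}(t)\theta-a_+\|_\infty:\ \mathcal M(\theta)\le\bar s,\ \|\theta\|_2\le\frac K{1-t_1}\Big\}, \tag{4.4}$$

and define

$$\xi_i(t)=X_i'\widehat\theta_t\mathbf 1\{Q_i\ge t\},\qquad \mu(t)=\mathbf N(t)\widehat\theta_t-a_+.$$

Desparsifying at a split $t\ge\tau_0$ leaves the bias $\mu(t)'(b_+-\widehat b_+)$. Suppose $|\widehat\tau-\tau_0|\le h$, where $1/n\le h\le1$. Splitting at $\widehat\tau+h$ gives only $\|\mu(t)\|_2\le C(h+\lambda)$, which does not yield (3.3) for finite $q$.

We therefore select the split. The key fact is that $\mu(t)-\mu(t')$ can be estimated much more accurately than $\mu(t)$, because it depends mainly on the observations between $t$ and $t'$.

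**Step 1.** For $t,t'\in\mathbb T_n$, compute the MoM of $X_i\{\xi_i(t)-\xi_i(t')\}$ on $I_2$. Soft-threshold its entries at

$$\ell(t,t')=A\lambda\big(|t-t'|^{1/2}+\lambda\big).$$

Call the result $\widehat z(t,t')$, and put $u(t,t')=\widehat z(t,t')/\|\widehat z(t,t')\|_2$.

**Step 2.** Accept $t$ if, for every $t'\in\mathbb T_n$,

$$\Big|\operatorname{MoM}_{I_3}\{u(t,t')'X_i\,\xi_i(t)\}-u(t,t')'a_+\Big|\le A\rho. \tag{4.5}$$

**Step 3.** Let $\bar t$ be the first grid point at or above $\min(\widehat\tau+h,t_1)$. Let $\widehat t$ be the largest accepted point not exceeding $\bar t$, or $\bar t$ if there is none. Put $\widehat\xi_{+,i}=\xi_i(\widehat t)$.

**Lemma 3.** *Under Assumptions 1–3, wpa1, the inequality $|\widehat\tau-\tau_0|\le h$ implies*

$$\tau_0\le\widehat t\le\tau_0+3h,\qquad \|\widehat\theta_{\widehat t}-\theta_+(\tau_0)\|_2\le C(h+\lambda),$$

*and $\mu(\widehat t)=\mu_1+\mu_2$, where*

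$$\|\mu_1\|_2\le C\rho,\qquad \|\mu_2\|_\infty\le C\lambda(\sqrt h+\lambda).$$

*If $\eta\ge3h$, one may take $\mu_2=0$.*

Define $\widehat\xi_{-,i}$ by the mirror construction. It uses $\mathbf 1\{Q_i<t\}$, $\mathbf M$, $a_-$ and the norm bound $K/t_0$, and it searches upward from $\widehat\tau-h$. The mirror image of Lemma 3 holds for it.

### 4.3 Inference

For $i\in I_4$, let $\widehat\psi_i=\sum_\pm\widehat\xi_{\pm,i}(Y_i-X_i'\widehat b_\pm)$, and form

$$a_+'\widehat b_++a_-'\widehat b_-+\frac4n\sum_{i\in I_4}\widehat\psi_i. \tag{4.6}$$

Rotate the folds cyclically, so that each serves once as $I_4$. Let $\widehat a^{(j)}$ be the average of the four versions of (4.6), and put $\widehat\sigma_j^2=n^{-1}\sum_{i=1}^n\widehat\psi_i^2$.

**Theorem 3.** *Let Assumption 3 hold. The following statements are uniform over $\mathcal P(\Delta,\eta)$.*

*(i) On the event that all four threshold estimates are within $h$ of $\tau_0$,*

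$$\widehat a^{(j)}-\alpha_0^{(j)}=\frac1n\sum_{i=1}^n\psi_i+O_p\Big(\sqrt{\frac hn}+\mathbf 1\{\eta<3h\}\sqrt h\,\frac{s_0\log p}n\Big)+o_p(n^{-1/2}). \tag{4.7}$$

*(ii) Suppose $\Delta\ge C_0\sqrt{s_0}\lambda$, and either $s_0\sqrt m\log p/n\to0$ or $\eta/w_n\to\infty$. If $h/w_n\to\infty$ slowly enough, then $\widehat\sigma_j-\sigma_j=o_p(1)$ and*

$$\sup_{P\in\mathcal P(\Delta,\eta)}\ \sup_{x\in\mathbb R}\Big|P\Big\{\frac{\sqrt n(\widehat a^{(j)}-\alpha_0^{(j)})}{\widehat\sigma_j}\le x\Big\}-\Phi(x)\Big|\to0.$$

The first alternative in (ii) says precisely that the second term of (3.3) is $o(n^{-1/2})$. Throughout that range, $\widehat a^{(j)}\pm z_{1-\varepsilon/2}\widehat\sigma_j/\sqrt n$ has uniformly correct asymptotic coverage and the length of the known-threshold interval.

## 5 Conclusion

Under Assumptions 1–3, an identified threshold can slow down inference on a slope. This happens when the precision row is known to be sparse only very near $\tau_0$. Formula (3.3) gives the exact order of the loss, and there is no first-order loss below the resulting sparsity boundary.

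We have treated one coefficient and bounded $\bar s$. Growing $\bar s$, adaptation to $s_0$, and the exact range of validity of the original estimator of Yan (2023) are not settled here.

## 6 Appendix

### 6.1 Proofs for Section 3: Lower Bounds

Put $c_2=(1-2\varepsilon)/3$. Suppose a parameter takes constant values $\vartheta_1$ and $\vartheta_2$ on two finite subfamilies of $\mathcal P$. Suppose also that the uniform mixtures of their $n$-fold products are within total variation distance $2c_2$.

Under the first mixture, an honest interval then contains both values with probability at least $1-2\varepsilon-2c_2=c_2$. Hence $\mathcal L\ge|\vartheta_1-\vartheta_2|/2$, and every honest interval has worst-case expected length at least $c_2|\vartheta_1-\vartheta_2|$.

Relabel the covariates so that $j\in\{1,p+1\}$. Set

$$k=\lfloor s_0/4\rfloor,\qquad w_*=\tfrac12\min\{t_1-t_0,(1-t_1)^2\},\qquad c_1=\frac{\gamma}{7(2+\gamma)}.$$

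**Lemma 4.** *Let Assumption 3 hold. Let $1/n\le w\le w_*$, $\Delta_1\ge0$ and $\nu\ge0$, with $\nu^2\le\min\{w/16,c_1k\lambda^2\}$. There are two finite subfamilies of $\mathcal P(\max\{2\nu,\Delta_1\},w/2)$ with the following properties.*

*(a) Their thresholds are $t_0$ and $t_0+w$.*

*(b) The parameter $\alpha_0^{(j)}$ is constant on each, and the two values differ by at least $\nu^2\sqrt w/9$.*

*(c) Their mixtures are within total variation distance $\mathbf 1\{\Delta_1>0\}\,nw/m+o(1)$.*

*Proof.* **Step 1. Construction.** Let $\tau_1=t_0$, $\tau_2=t_0+w$ and $W=[\tau_1,\tau_2)$.

Let $g$ be the continuous function consisting of a triangle of height $1/2$ on $[\tau_1+w/2,\tau_2]$ and a triangle of height $-1/2$ on $[\tau_2,\tau_2+w/2]$. It is zero elsewhere. Thus $\int_Wg=w/8$ and $\int_0^1g=0$.

Choose continuous functions with $0\le\phi_0\le\mathbf 1_W$ and $0\le\phi_1\le\mathbf 1_{[\tau_2,1]}$, equal to these indicators outside a set of measure $n^{-2}$. Define

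$$\omega=\frac{\int g\phi_0}{\int\phi_1},\qquad \kappa=\frac{\nu}{\sqrt w}.$$

Then $w/9\le\omega\le w/\{8(1-t_1)\}$, so $\omega^2\le w$. Also $\nu\le\kappa\le1/4$.

Partition $X=(X^{(1)},X^{(2)},S',Z')'$, with $S\in\mathbb R^k$. Given $Q=t$, let $(X^{(1)},X^{(2)})$ be standard bivariate normal with correlation $g(t)$. Independently of these and of each other, draw standard normal vectors $\tilde S$ and $\tilde Z$, an error $U\sim N(0,1)$, and a variable $\zeta$ with

$$P\{\zeta=\sqrt m\}=P\{\zeta=-\sqrt m\}=\frac1{2m},\qquad P\{\zeta=0\}=1-\frac1m.$$

If $\Delta_1=0$, take $\zeta\sim N(0,1)$ instead. With $\iota=k^{-1/2}(1,\dots,1)'$, put

$$S=(I-\iota\iota')\tilde S+\zeta\iota.$$

Then $ESS'=I$ and $\iota'S=\zeta$.

Choose $k$ disjoint blocks of coordinates of $Z$, each of size $p_0=\lfloor(p-k-2)/k\rfloor\ge p/s_0$. The families are indexed by the unit vectors $u$ that have one entry $k^{-1/2}$ in each block and are zero elsewhere. Write

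$$F=\nu\kappa(\omega X^{(1)}+X^{(2)})+\Delta_1\iota'S.$$

Under $P_{1,u}$, let

$$Z=\tilde Z+\kappa\{\phi_0(Q)X^{(2)}-\omega\phi_1(Q)X^{(1)}\}u,\qquad Y=U+\begin{cases}F-\nu u'Z,&Q<\tau_1,\\ \nu\kappa\omega X^{(1)}+\nu u'Z,&Q\ge\tau_1.\end{cases}$$

Under $P_{2,u}$, let

$$Z=\tilde Z,\qquad Y=U+\begin{cases}F-\nu u'Z,&Q<\tau_2,\\ \nu u'Z,&Q\ge\tau_2.\end{cases}$$

The pair $(\beta_0^{(1)},\delta_0^{(1)})$ equals $(\nu\kappa\omega,0)$ in the first family and $(0,\nu\kappa\omega)$ in the second. Since $\nu\kappa\omega\ge\nu^2\sqrt w/9$, properties (a) and (b) hold.

**Step 2. Membership in the class.** In both families, $\mathcal M(\alpha_0)\le3k+3\le s_0$ and $\|\delta_0\|_2\ge\max\{2\nu,\Delta_1\}$.

Given $Q$, the covariance of $(X^{(1)},X^{(2)},S',\tilde Z')'$ has eigenvalues in $[1/2,3/2]$. The vector $X$ is its image under a matrix within operator distance $1/4$ of the identity. Hence $\mathbf G(t)$ has eigenvalues in $[1/4,4]$. It is also continuous.

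Given $Q$, every coordinate is a centered Gaussian of bounded variance, plus $\zeta/\sqrt k$ for the coordinates of $S$. The three-point variable $\zeta$ satisfies

$$E|\zeta/\sqrt k|^q=(s_0/k)^{q/2}\le5^{q/2}\quad(q<\infty),\qquad E e^{\zeta^2/(5k)}\le1+s_0/m\le2\quad(q=\infty).$$

Thus Assumption 1 holds.

Under $P_{2,u}$, the pair $(X^{(1)},X^{(2)})$ is conditionally uncorrelated with the other covariates. Row $j$ of $\Theta(\tau)$ therefore has at most four nonzero entries for every $\tau$.

Under $P_{1,u}$, the only cross moments involving $X^{(1)}$ are

$$E[X^{(1)}X^{(2)}\mid Q=t]=g(t),\qquad E[X^{(1)}Z\mid Q=t]=\kappa\{g(t)\phi_0(t)-\omega\phi_1(t)\}u.$$

Both vanish on $[0,\tau_1+w/2]$ and integrate to zero over $[0,1]$. So for $\tau\le\tau_1+w/2$ we have $\mathbf M(\tau)e_1=\tau e_1$ and $\mathbf N(\tau)e_1=(1-\tau)e_1$. Assumption 2 holds with $\eta=w/2$.

**Step 3. Reduction to Gaussian laws.** Replace $Y$ by $R=Y-F\mathbf 1\{Q<\tau_2\}$. This is the same one-to-one transformation of the data under every law. Under $P_{2,u}$,

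$$R=\pm\nu u'\tilde Z+U, \tag{6.1}$$

with a sign determined by $Q$.

Under $P_{1,u}$, suppose $\phi_0(Q)$ and $\phi_1(Q)$ equal their indicators. Substitution on each of $\{Q<\tau_1\}$, $\{Q\in W\}$ and $\{Q\ge\tau_2\}$ gives

$$R=\pm\nu u'\tilde Z+U-\Delta_1\zeta\mathbf 1\{Q\in W\}.$$

Let $\tilde P_{1,u}$ be the law obtained by using the indicators in place of $\phi_0,\phi_1$ and deleting the last term. The natural coupling gives

$$\operatorname{TV}(P_{1,u}^n,\tilde P_{1,u}^n)\le\frac1n+\mathbf 1\{\Delta_1>0\}\frac{nw}m. \tag{6.2}$$

Define a reference law $P_*$ as follows. The vector $(Q,X^{(1)},X^{(2)},S)$ has the same law as before. The variables $Z\sim N(0,I)$ and $R\sim N(0,1+\nu^2)$ are independent of it and of each other.

Condition on $Q=t$. Under $P_*$, $\tilde P_{1,u}$ and $P_{2,u}$, the block $S$ is independent of the remaining variables, so it cancels from likelihood ratios. Whiten $(X^{(1)},X^{(2)})$ and divide $R$ by $\sqrt{1+\nu^2}$. These three variables together with $Z$ are $N(0,I)$ under $P_*$. Under $\tilde P_{1,u}$ they are $N(0,I+\mathbf H_u)$, where

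$$\mathbf H_u=\begin{pmatrix}0&x_tu'\\ ux_t'&\|y_t\|_2^2\,uu'\end{pmatrix},\qquad x_t=\begin{pmatrix}y_t\\ \pm\nu/\sqrt{1+\nu^2}\end{pmatrix},$$

and $y_t\in\mathbb R^2$ satisfies $\|y_t\|_2^2=\kappa^2(\mathbf 1\{t\in W\}+\omega^2\mathbf 1\{t\ge\tau_2\})$. By (6.1), the same description holds under $P_{2,u}$ with $y_t=0$. In either case $x_t$ does not depend on $u$, and

$$\|x_t\|_2^2\le\tfrac18,\qquad \int_0^1\|x_t\|_2^2\,dt\le\nu^2+\kappa^2(w+\omega^2)\le3\nu^2. \tag{6.3}$$

**Step 4. The second moment.** Fix either of the two Gaussian families. Let $L_u$ be the one-observation likelihood ratio with respect to $P_*$. Since $\mathbf H_u$ has operator norm below $1/2$, Gaussian integration gives

$$E_*[L_uL_v\mid Q=t]=\det(I-\mathbf H_u\mathbf H_v)^{-1/2}.$$

Put $\varrho=u'v\in[0,1]$. By Sylvester's identity, the determinant equals $\det(I_2-\mathbf B^2)$, where

$$\mathbf B=\begin{pmatrix}0&\|x_t\|_2\\ \|x_t\|_2&\|y_t\|_2^2\end{pmatrix}\begin{pmatrix}1&0\\0&\varrho\end{pmatrix}.$$

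Factoring $I_2-\mathbf B^2=(I_2-\mathbf B)(I_2+\mathbf B)$ yields

$$\det(I-\mathbf H_u\mathbf H_v)=(1-\varrho\|x_t\|_2^2)^2-\varrho^2\|y_t\|_2^4\ge1-2\varrho\|x_t\|_2^2.$$

As $(1-y)^{-1/2}\le1+y$ on $[0,1/2]$, (6.3) gives $E_*[L_uL_v]\le1+6\nu^2\varrho$.

For independent uniform $u$ and $v$, the variable $k\varrho$ is binomial with parameters $k$ and $1/p_0$. The $\chi^2$ divergence of the mixture from $P_*^n$ therefore satisfies

$$1+\chi^2\le Ee^{6n\nu^2\varrho}\le\Big(1+\frac{p^{6c_1}}{p_0}\Big)^k\le\exp\big(p^{6c_1-\gamma/(2+\gamma)}\big)\to1.$$

Both mixtures are thus at total variation distance $o(1)$ from $P_*^n$. Together with (6.2), this proves (c). $\square$

*Proof of the lower bounds in Theorems 1 and 2.* First take $X\sim N(0,I)$, $U\sim N(0,1)$ and $Q$ independent, with $\beta_0=0$ and $\delta_0=\Delta e_2$.

- Shifting $\alpha_0^{(j)}$ by $c/\sqrt n$ at a fixed threshold costs Kullback–Leibler divergence at most $c^2/2$.
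- Under the conditions of Theorem 2, moving the threshold from $t_0$ to $t_0+c/(n\Delta^2)\in\mathbb T$ costs $c/2$.

Pinsker's inequality gives all the terms $n^{-1/2}$, and the term $1/(n\Delta^2)$ in $w_n$.

For the remaining term of Theorem 1, apply Lemma 4 with $w=w_*$, $\Delta_1=0$ and $\nu^2=c_1k\lambda^2$.

For Theorem 2(ii), take $w=c_2m/n$, $\Delta_1=\Delta$ and $\nu^2=\min\{w/16,c_1k\lambda^2\}$. Since $m\ge cs_0\log p$, we have $\nu^2\ge cs_0\lambda^2$. The separation is therefore at least $cs_0\lambda^2\sqrt{m/n}$.

For the term $m/n$ in Theorem 2(i), use the same $w$ and $\Delta_1$ with $\nu=0$. The two designs then coincide, and Assumption 2 holds for every $\eta$. $\square$

For $q=12$, the spikes have size $\sqrt{m/k}\le Cs_0^{1/10}$. Hence

$$\lambda\Big(E\max_{i,l}|X_i^{(l)}|^{12}\Big)^{1/2}\le C\lambda\big(s_0^{3/5}+\log^3n\big)\to0.$$

With Gaussian errors, this verifies the envelope conditions in Assumptions 1 and 6(i) of Yan (2023).

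### 6.2 Proofs for Section 4.1

We use three known facts.

**(F1)** For independent centered variables $T_i$ and $1\le r'\le2$, $E|\sum T_i|^{r'}\le2\sum E|T_i|^{r'}$ (von Bahr and Esseen, 1965).

**(F2)** For i.i.d. $T_i$ on a fold and $1<r'\le2$, with probability at least $1-(np)^{-5}$,

$$|\operatorname{MoM}(T_i)-ET_1|\le C(E|T_1|^{r'})^{1/r'}(\log p/n)^{1-1/r'}.$$

Indeed, by (F1) and Markov's inequality, each block mean satisfies this bound with probability at least $3/4$. Hoeffding's inequality then controls the median.

**(F3)** Consider a nonnegative loss that is bounded by $b$ and has an $H$-Lipschitz derivative. Let a class of predictors have worst-case Rademacher complexity $\mathcal R$ at sample size $n_1$. By Theorem 1 of Srebro et al. (2010), with probability at least $1-1/n_1$, every predictor has risk at most twice its empirical risk plus

$$C\big(H\mathcal R^2\log^3n_1+b\log n_1/n_1\big).$$

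*Proof of Lemma 1.* We treat $b=b_+$, with support $J$. Condition on the set of observations used in (4.2). Wpa1, $n_1\ge cn$. These observations are i.i.d., and their law inherits the moment and eigenvalue bounds. Write $\|\cdot\|_{n_1}$ for their empirical $L^2$ norm.

**Step 1. Weights.** Since $r<q$, the variables $s_0^{-1}\sum_{l\in J}|X_i^{(l)}|^r$ have a bounded moment of some order above one. By (F1) and $d_l^2\le d_l^r$, wpa1,

$$\sum_{l\in J}d_l^2\le Cs_0. \tag{6.4}$$

**Step 2. Noise.** Wpa1, every $U_i$ equals $\bar U_i=U_i\mathbf 1\{|U_i|\le n^{1/4}\log n\}$. Also $|E[\bar U_i\mid X_i,Q_i]|\le Kn^{-3/4}$ and $n_1^{-1}\sum_i|X_i^{(l)}|\le d_l$.

Given the regressors and threshold variables, the centered versions of $X_i^{(l)}\bar U_i/d_l$ are independent, with total variance at most $Cn_1$. They are bounded by $2n^{1/r+1/4}\log n=o(1/\lambda)$. For $A$ large, Bernstein's inequality and a union bound give, wpa1,

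$$\Big|\frac1{n_1}\sum_iX_i^{(l)}U_i\Big|\le\frac{A\lambda d_l}4\qquad\text{for all }l. \tag{6.5}$$

**Step 3. Design.** Let $B=n^{1/r}$ and $\bar X_i^{(l)}=X_i^{(l)}\mathbf 1\{|X_i^{(l)}|\le B\}$. Each entry is truncated with probability at most $C/n$. By a Chernoff bound, wpa1 no column has more than $2\log p$ truncated entries. Hölder's and Markov's inequalities then give

$$\|X^{(l)}-\bar X^{(l)}\|_{n_1}\le C\rho d_l,\qquad \{E(X_i^{(l)}-\bar X_i^{(l)})^2\}^{1/2}\le C\rho. \tag{6.6}$$

The linear predictors with $\|v\|_1\le1$ on $[-B,B]^p$ have $\mathcal R\le B\sqrt{2\log(2p)/n_1}$. Apply (F3) with the loss $t^2$. By homogeneity, wpa1,

$$E(\bar X_i'v)^2\le2\|\bar Xv\|_{n_1}^2+CB^2\|v\|_1^2\frac{\log^4n}n\qquad\text{for all }v.$$

Combining this with (6.6) and the eigenvalue bound gives

$$\|Xv\|_{n_1}\ge c\|v\|_2-Cn^{1/r-1/2}(\log n)^2\|\mathbf Dv\|_1\qquad\text{for all }v. \tag{6.7}$$

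**Step 4. Conclusion.** Let $v$ be the error of the minimizer of (4.2). Its optimality, (6.5) and (6.4) imply

$$\|Xv\|_{n_1}^2+\tfrac12A\lambda\|\mathbf Dv\|_1\le2A\lambda\|\mathbf Dv_J\|_1\le C\lambda\sqrt{s_0}\|v\|_2.$$

In particular, $\|\mathbf Dv\|_1\le C\sqrt{s_0}\|v\|_2$. By (4.1), the last term of (6.7) is then $o(1)\|v\|_2$. Hence $\|v\|_2\le C\sqrt{s_0}\lambda$.

Since $b$ is $s_0$-sparse, retaining the $s_0$ largest entries at most doubles this error. The resulting error has at most $2s_0$ nonzero entries, which gives the $\ell_1$ bound. The proof for $b_-$ is the same. $\square$

*Proof of Lemma 2.* Condition on $I_1$ and on the event of Lemma 1. For $C_0$ large, $\|\widehat\delta\|_2$ is within a factor two of $\|\delta_0\|_2$. The unit vector defining $V_i$ has $\ell_1$ norm at most $\sqrt{2s_0}$.

The triangle inequality in the conditional $L^q$ or sub-Gaussian norm, followed by Markov's inequality, gives

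$$E[V_i^2\mathbf 1\{V_i^2>Am\}\mid Q_i]\le\begin{cases}(2K^2s_0)^{q/2}(Am)^{1-q/2}=(2K^2)^{q/2}A^{1-q/2},&q<\infty,\\ 8K^2s_0^{1-A/(4K^2)},&q=\infty.\end{cases}$$

For $A$ large this is at most $1/(2K)$. Therefore $1/(2K)\le E[\bar V_i^2\mid Q_i]\le K$.

Let $\Gamma_i$ be the summand of (4.3) without its indicator. For $Q_i<\tau_0$,

$$\Gamma_i=\bar V_i\big\{U_i+X_i'(b_--\widehat b_-)+\tfrac12\|\widehat\delta\|_2V_i\big\}.$$

Consequently, for $C_0$ large,

$$E[\Gamma_i\mid Q_i]\ge\frac{\|\widehat\delta\|_2}{4K}-K\|b_--\widehat b_-\|_2\ge c\|\delta_0\|_2.$$

In the same way, $E[\Gamma_i\mid Q_i]\le-c\|\delta_0\|_2$ for $Q_i\ge\tau_0$. Since $\bar V_i^2\le Am$, both regimes satisfy $E[\Gamma_i^2\mid Q_i]\le C(1+m\|\delta_0\|_2^2)$.

Let $\Lambda(\tau)$ be the criterion in (4.3) minus its value at $\tau_0$. Then $E\Lambda(\tau)\le-cn\|\delta_0\|_2|\tau-\tau_0|$. Symmetrize, order the observations on each side of $\tau_0$ by distance from $\tau_0$, and apply Doob's inequality. This gives

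$$E\sup_{|\tau-\tau_0|\le y}|\Lambda(\tau)-E\Lambda(\tau)|^2\le Cny(1+m\|\delta_0\|_2^2).$$

As $\Lambda(\widehat\tau)\ge0$, Chebyshev's inequality bounds the probability of $2^ly<|\widehat\tau-\tau_0|\le2^{l+1}y$ by $Cw_n/(2^ly)$. Sum over $l\ge0$ with $y=xw_n$. $\square$

### 6.3 Proof for Section 4.2

Let $\mathcal M(\theta)\le2\bar s$ and $1/r'=1/2+1/r$. For every $v\in\mathbb R^p$, Minkowski's and Hölder's inequalities give

$$E[|X_i'\theta|^r\mid Q_i]^{1/r}\le C\|\theta\|_2,\qquad \{E|(X_i'\theta)(X_i'v)|^{r'}\}^{1/r'}\le C\|\theta\|_2\|v\|_2. \tag{6.8}$$

*Proof of Lemma 3.* **Step 1. The candidates.** By (F2) with exponent two, wpa1, $\max_t\|\widehat{\mathbf N}(t)-\mathbf N(t)\|_\infty\le C\lambda$.

Let $\tau\in\mathbb T$ satisfy $|\tau-\tau_0|\le\eta$. Then $\theta_+(\tau)$ is feasible in (4.4). Every feasible $\theta$ satisfies

$$\|\{\widehat{\mathbf N}(t)-\mathbf N(\tau)\}\theta\|_\infty\le C(\lambda+|t-\tau|).$$

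By optimality, $e=\widehat\theta_t-\theta_+(\tau)$ therefore obeys $\|\mathbf N(\tau)e\|_\infty\le C(\lambda+|t-\tau|)$. Moreover,

$$c\|e\|_2^2\le e'\mathbf N(\tau)e\le\sqrt{2\bar s}\,\|e\|_2\|\mathbf N(\tau)e\|_\infty.$$

Finally, $\mu(t)=\{\mathbf N(t)-\mathbf N(\tau)\}\widehat\theta_t+\mathbf N(\tau)e$. Using Assumption 1(iii), we obtain

$$\|\widehat\theta_t-\theta_+(\tau)\|_2+\|\mu(t)\|_2\le C(\lambda+|t-\tau|), \tag{6.9}$$

with $C$ independent of $A$.

**Step 2. A correct split is accepted.** Condition on $I_1$ and $I_2$. By (6.8), (F2) and a union bound, wpa1 each quantity inside the absolute value in (4.5) is within $C\rho$ of $u(t,t')'\mu(t)$. Again $C$ does not depend on $A$.

Let $t^*$ be the first grid point at or above $\tau_0$. By (6.9), $\|\mu(t^*)\|_2\le C\lambda$, so $t^*$ is accepted when $A$ is large. If $|\widehat\tau-\tau_0|\le h$, it follows that $\widehat t$ is accepted and

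$$\tau_0\le t^*\le\widehat t\le\bar t\le\tau_0+3h.$$

The bound on $\widehat\theta_{\widehat t}$ now follows from (6.9).

If $\eta\ge3h$, apply (6.9) with $\tau=t=\bar t$. Then $\|\mu(\bar t)\|_2\le C\lambda$, so $\bar t$ is accepted and $\widehat t=\bar t$. In this case we take $\mu_2=0$.

**Step 3. Every accepted split has small bias.** Condition on $I_1$. By (6.8) and (6.9), for all $t\in\mathbb T_n$ and all $l$,

$$E\big[(X_i^{(l)})^2\{\xi_i(t)-\xi_i(t^*)\}^2\big]\le C\big(|t-t^*|+\|\widehat\theta_t-\widehat\theta_{t^*}\|_2^2\big)\le C(|t-t^*|+\lambda^2).$$

Put $z=\mu(t)-\mu(t^*)$. By (F2), wpa1 and simultaneously in $t$, the MoM vector for the pair $(t,t^*)$ is within $\ell(t,t^*)$ of $z$ in every coordinate. Its soft-thresholded version $\widehat z=\widehat z(t,t^*)$ therefore satisfies

$$\|\widehat z-z\|_\infty\le2\ell(t,t^*),\qquad \widehat z^{(l)}z^{(l)}\ge(\widehat z^{(l)})^2\quad\text{for every }l.$$

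If $t$ is accepted, the second property and Step 2 give

$$\|\widehat z\|_2\le u(t,t^*)'z\le|u(t,t^*)'\mu(t)|+\|\mu(t^*)\|_2\le C\rho.$$

Take $t=\widehat t$, $\mu_1=\mu(t^*)+\widehat z$ and $\mu_2=z-\widehat z$. $\square$

### 6.4 Proofs for Section 4.3 and the Upper Bounds

*Proof of Theorem 3.* Consider one rotation and the regime $+$. Condition on its first three folds, and suppose that $|\widehat\tau-\tau_0|\le h$ and that the conclusions of Lemmas 1 and 3 hold. Write

$$v=b_+-\widehat b_+,\qquad \widehat\xi_i=\widehat\xi_{+,i},\qquad \xi_{0i}=X_i'\theta_+(\tau_0)\mathbf 1\{Q_i\ge\tau_0\},$$

and let $\mathbb E_4$ denote the average over $I_4$.

Since $\widehat t\ge\tau_0$, every observation with $\widehat\xi_i\ne0$ has slope $b_+$. The contribution of this regime to the error of (4.6) is therefore

$$\mathbb E_4[\xi_{0i}U_i]+\mathbb E_4[(\widehat\xi_i-\xi_{0i})U_i]+(\mathbb E_4-E)[\widehat\xi_iX_i'v]+\mu(\widehat t)'v. \tag{6.10}$$

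Lemma 3 gives $E(\widehat\xi_i-\xi_{0i})^2\le C(h+\lambda^2)$. The second term of (6.10) is centered, so it is $O_p(\sqrt{(h+\lambda^2)/n})$.

By (F1), (6.8) and (4.1), the third term is $O_p(n^{1/r-1/2}\sqrt{s_0}\lambda)=o_p(n^{-1/2})$.

The last term satisfies

$$|\mu(\widehat t)'v|\le\|\mu_1\|_2\|v\|_2+\|\mu_2\|_\infty\|v\|_1\le C\rho\sqrt{s_0}\lambda+C\mathbf 1\{\eta<3h\}s_0\lambda^2(\sqrt h+\lambda).$$

By (4.1), both $\rho\sqrt{s_0}\lambda$ and $s_0\lambda^3$ are $o(n^{-1/2})$. Adding the two regimes and averaging the four rotations proves (4.7).

For (ii), note that $w_n\to0$ and

$$\sqrt{nw_n}\,s_0\lambda^2\le\frac{s_0\sqrt m\log p}n+\frac{s_0\lambda^2}\Delta=\frac{s_0\sqrt m\log p}n+o(1). \tag{6.11}$$

Let $h/w_n\to\infty$ slowly enough that $h\to0$ and either $\sqrt{nh}\,s_0\lambda^2\to0$ or $3h\le\eta$. By Lemma 2, the event in (i) holds wpa1. The remainder in (4.7) is then $o_p(n^{-1/2})$.

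We have $E\psi_i^4\le C$ and $\sigma_j^2\ge K^{-1}a_+'\mathbf N(\tau_0)^{-1}a_+\ge K^{-2}$. Lyapunov's theorem therefore applies along every sequence of laws in the class, and $n^{-1}\sum\psi_i^2-\sigma_j^2=o_p(1)$.

It remains to compare $\widehat\psi_i$ with $\psi_i$. Each regime contributes $(\widehat\xi_i-\xi_{0i})U_i+\widehat\xi_iX_i'v$ to their difference. The first part has empirical mean square $O_p(h+\lambda^2)$. The second has empirical mean square at most

$$\max_{i\in I_4}\widehat\xi_i^2\cdot\mathbb E_4(X_i'v)^2=O_p(n^{2/r}s_0\lambda^2)=o_p(1).$$

Hence $\widehat\sigma_j-\sigma_j=o_p(1)$, and Slutsky's theorem completes the proof. $\square$

*Proof of the upper bounds in Theorems 1 and 2.* The leading term of (4.7) is $O_p(n^{-1/2})$.

For Theorem 1, take $h=1$, so that the event in Theorem 3(i) is certain. Theorem 2(i) follows from Lemma 2.

For Theorem 2(ii), take $h=xw_n$. By Lemma 2, a large constant $x$ makes the event in Theorem 3(i) fail with probability at most $\varepsilon/2$. Now (4.7) and (6.11) give (3.3).

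For Theorem 2(iii), use the same $h$ and take $C_0\ge3x$, so that the indicator in (4.7) vanishes. If instead $\tau_0$ is known, set $\widehat\tau=\tau_0$ and $h=1/n$. $\square$
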